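# ON LEONTIEF LINEAR PROGRAMS THAT DANTZIG'S RULE SOLVES IN $n-m$ PIVOTS AFTER A COLUMN SCALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Zhang and Pang bounded the number of pivots of Dantzig's simplex method on an $m\times n$ Leontief program with positive right-hand side whose entrywise lower envelope is a Minkowski matrix. Their bound depends on the magnitudes of the data. We show that, after one explicit column scaling, no variable re-enters the basis and at most $n-m$ pivots occur. Without the scaling there can be $2^m-1$. For general bounded Leontief programs with positive right-hand side, we introduce a *spread* $\eta$ that measures how much substitutable columns differ. The bound $n-m$ holds whenever $\eta\le1$. For $\eta>1$, the scaled rule takes $O(mn^3\eta\log(m\eta))$ pivots and block pivoting takes $O((n-m)(1+\eta\log\eta))$ rounds. In a Markov decision problem with discount factor $\gamma$, the spread is at most $\gamma/(1-\gamma)$, and it can stay bounded as $\gamma\to1$.

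**Keywords.** Simplex method, number of pivots, Leontief matrices, hidden Z-matrices, policy iteration

## 1. Introduction

This note concerns the paths followed by classical pivot rules on the linear program (LP)

$$\underset{x\in\mathbb R^n}{\textbf{minimize}}\ \ c^\top x\quad\textbf{subject to}\quad Ax=b,\ \ x\ge0. \tag{1}$$

Throughout, $b\in\mathbb R^m$ is positive, every column $A_j$ of $A$ has exactly one positive entry, and every row has at least one. The *group* $\mathcal G_g$ consists of the columns whose positive entry lies in row $g$. The *envelope* $\overline A\in\mathbb R^{m\times m}$ has as its $g$-th column the entrywise minimum of the columns in $\mathcal G_g$. It is a Z-matrix, meaning that its off-diagonal entries are nonpositive. A Z-matrix with a nonnegative inverse is called Minkowski. We first recall three kinds of known bounds.

**Bounds from magnitudes:** Kitahara and Mizuno [12] bounded the number of distinct vertices visited by Dantzig's least reduced cost rule in terms of the largest and smallest positive values of basic variables. Han, Zhang and Pang [9] estimated these values when $\overline A$ is Minkowski. They obtained $O(n\lceil mC\log(mC)\rceil)$ pivots, where

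$$C=\max_i\,[\overline A^{-1}b]_i\cdot\max_i\max_{j\in\mathcal G_i}\,\frac{a_{ij}}{b_i}.$$

They applied this to a subclass of Mangasarian's linear complementarity problems (LCPs) [14]. The constant $C$ can be arbitrarily large for fixed $m$ and $n$.

**Bounds from discounting:** For Markov decision problems (MDPs) with a fixed discount factor $\gamma$, Ye [20] proved that Dantzig's rule and Howard's block pivoting are strongly polynomial. After improvements in [10, 18], the bounds are $O(m(n-m)H\log H)$ pivots and $O((n-m)H\log H)$ rounds, where $H=1/(1-\gamma)\ge2$. Veinott's diagonal scaling [19] carries such results over to models with bounded expected lifetimes or return times [1, 7]. Post and Ye [16] removed the dependence on $\gamma$ for Dantzig's rule when transitions are deterministic.

**Bounds from matrix structure:** Linearly many steps suffice for LCPs with a Minkowski matrix [3, 8], for the related obstacle problems [2], and for LCPs with a known $n$-step vector [15]. Linear bounds are also known for absolute value equations under norm conditions. See Radons and Rump [17], and the recent work of Chen and Xia [4], whose constant depends on a contraction factor. These problems offer only two alternatives per coordinate.

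**Goals of this note:** The hypothesis in [9] that $\overline A$ is Minkowski serves there only to estimate $C$. We ask whether it controls the simplex path by itself, with no constant at all. Our answers are as follows.

- If $\overline A$ is Minkowski, then Dantzig's rule takes at most $n-m$ pivots once the columns are scaled using a solution of $\overline A^\top d=\mathbf 1$ (Theorem 1). The groups may have any size, and no contraction margin is needed. Some scaling is necessary (Proposition 1).
- The proof needs only that a quantity $\eta$, the spread, is at most one. This is the exact threshold for the absence of re-entries, in the sense of Proposition 1(ii).
- For bounded programs of any fixed spread, the scaled rule is strongly polynomial (Theorem 2), and block pivoting takes $O(n-m)$ rounds (Theorem 3). The latter result extends Scherrer's bound [18], up to a constant factor, from the horizon $H$ to the smaller parameter $\eta$. Section 4 gives models with bounded spread and unbounded horizon.

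## 2. The Scaled Rule for the Leontief LP

Call a vector $d>0$ *admissible* if $k\triangleq A^\top d>0$, and suppose that one is given. The feasible set is then bounded, because $k^\top x=d^\top b$ on it.

Let $\beta=(\beta_1,\dots,\beta_m)$ with $\beta_g\in\mathcal G_g$, and let $B=A_{\bullet\beta}$. This is a Z-matrix with $B^\top d>0$. Hence it is Minkowski [6, Theorem 3.11.10], and $B^{-1}b>0$. Conversely, since $b>0$, a feasible basis must meet every group. So the feasible bases are exactly these selections $\beta$, all are nondegenerate, and an entering column from $\mathcal G_g$ always displaces $\beta_g$.

The multipliers of $\beta$ are $y=B^{-\top}c_\beta$, and the reduced costs are $\bar c(y)=c-A^\top y$. The **scaled rule** brings in a column minimizing $\bar c_j(y)/k_j$, as long as this minimum is negative. It is Dantzig's rule applied to the variables $k_jx_j$. The starting basis and the tie-breaking are arbitrary. Put $\omega(y)\triangleq\max_j(-\bar c_j(y)/k_j)$.

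With $u_+$ denoting the entrywise positive part, the **spread** is

$$\eta=\eta(A,d)\triangleq\max_g\ \max_{j,l\in\mathcal G_g}\ \frac{d^\top(A_j-A_l)_+}{k_j}. \tag{2}$$

Let $y^*$ be the multipliers of an optimal basis $\beta^*$. The first lemma is standard.

**Lemma 1** (Monotonicity). The multipliers $y$ of any feasible basis satisfy $y-\omega(y)d\le y^*\le y$. If one or several basic columns are replaced by columns of the same groups with negative reduced costs, the new multipliers satisfy $y'\le y$.

*Proof.* If $\bar c(\hat y)\ge0$, then $y-\hat y=B^{-\top}\bar c_\beta(\hat y)\ge0$ for every feasible basis. Taking $\hat y=y^*$ gives $y^*\le y$. Next, $\bar c(y-\omega(y)d)=\bar c(y)+\omega(y)k\ge0$, so the same observation for the basis $\beta^*$ gives $y-\omega(y)d\le y^*$. Finally, $y'-y=(B')^{-\top}\bar c_{\beta'}(y)\le0$. □

Multiplying row $i$ of (1) by $d_i$ changes neither the reduced costs, nor $k$, nor $\eta$. In Lemmas 2–4 and the proofs of the upper bounds we therefore take $d=\mathbf 1$. Write $y^t$ for the multipliers after $t$ pivots of the scaled rule and $\omega_t=\omega(y^t)$.

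**Lemma 2** (No re-entry). Let $t<t'$, and suppose that

$$\eta\,\|y^\tau-y^{t'}\|_\infty\le\omega_\tau\qquad\text{for all } t\le\tau<t'. \tag{3}$$

Then a variable that leaves the basis between times $t$ and $t'$ has a nonnegative reduced cost from then until time $t'$. Consequently $t'-t\le n-m$.

*Proof.* Suppose that $j$ displaces $l$ in the pivot from time $\tau$ to $\tau+1$. Then $\bar c_j(y^\tau)=-\omega_\tau k_j$ and $\bar c_l(y^\tau)=0$. For $\tau<\sigma\le t'$, put $f=y^\tau-y^\sigma$. Lemma 1 gives $0\le f\le y^\tau-y^{t'}$. By (2) and (3),

$$\bar c_l(y^\sigma)-\bar c_j(y^\sigma)=\omega_\tau k_j-(A_j-A_l)^\top f\ \ge\ k_j\big(\omega_\tau-\eta\|f\|_\infty\big)\ \ge\ 0.$$

Now fix $\sigma$ and a group, and list the columns of this group that are successively basic between times $t$ and $\sigma$. By the inequality just proved, their reduced costs at $y^\sigma$ are nonincreasing along the list. The last one is zero, so all are nonnegative.

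Thus no variable re-enters. The $t'-t$ entering variables are therefore distinct, and all are nonbasic at time $t$. □

**Theorem 1.** The following hold for all $b>0$ and all $c$.

(A) If $d$ is admissible and $\eta(A,d)\le1$, then under the scaled rule every variable that leaves the basis keeps a nonnegative reduced cost thereafter. The LP (1) is solved in at most $n-m$ pivots.

(B) If $\overline A$ is Minkowski, then every $d>0$ with $\overline A^\top d>0$, for instance $d=\overline A^{-\top}\mathbf 1$, is admissible and has $\eta(A,d)<1$. Hence (A) applies.

*Proof.* By Lemma 1, $\|y^\tau-y^{t'}\|_\infty\le\|y^\tau-y^*\|_\infty\le\omega_\tau$. So (3) holds along the entire path, which proves (A).

For (B), let $j,l\in\mathcal G_g$. Both columns are entrywise at least $\overline A_{\bullet g}$. Hence $k_j\ge d^\top\overline A_{\bullet g}>0$ and $(A_j-A_l)_+\le A_j-\overline A_{\bullet g}$. It follows that $d^\top(A_j-A_l)_+\le k_j-d^\top\overline A_{\bullet g}<k_j$. □

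### 2.1. Sharpness

We next examine the count, the threshold and the scaling. The path of the scaled rule is unchanged when variables are rescaled, so the normalization in part (ii) below loses no generality.

**Proposition 1.**

(i) For all $n>m\ge2$, there is an instance as in Theorem 1(B) on which the scaled rule takes $n-m$ pivots.

(ii) Let $d$ be admissible and let all positive entries of $A$ equal one. The scaled rule on the matrix $[\,A\ \ I\ \ I\,]$ has no re-entries, for all costs and all starting bases, if and only if $\eta(A,d)\le1$.

(iii) For every $m$, there is an instance with $n=2m$ and $\overline A$ Minkowski on which the unscaled rule of Dantzig takes $2^m-1$ pivots.

*Proof.* (i) Let $K=n-m$ and let $e_i$ denote the unit vectors. Give $\mathcal G_1$ the columns $e_1-(1-3^{j-K})e_2$ with costs $-j$, for $j=0,\dots,K$. Give each other group its unit column at cost zero. Then $\overline A^\top\mathbf 1>0$, and we take $d=\mathbf 1$. When column $j$ is basic, column $l$ has scaled reduced cost $-(l-j)3^{K-l}$. For $j<K$ this is least only at $l=j+1$. Starting from $j=0$, there are $K$ pivots.

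(ii) For $j\in\mathcal G_g$ we have $(A_j-e_g)_+=0$ and $d^\top(e_g-A_j)_+=d_g-k_j<d_g$. Appending unit columns therefore preserves the inequality $\eta\le1$, and sufficiency follows from Theorem 1.

For necessity, take $j,l\in\mathcal G_g$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)\,d^\top(A_j-A_l)_+>k_j$. Let $J=\{i:a_{ij}>a_{il}\}$, which does not contain $g$. Assign costs as follows.

- Column $l$ and the first copy of each $e_i$, $i\ne g$, have cost zero. They form the starting basis.
- Column $j$ has cost $-k_j$.
- The second copy of $e_i$ has cost $-(1-\varepsilon)d_i$ for $i\in J$.
- Every other column has a large cost $\Gamma$.

Then $y^0=0$ and $\omega_0=1$, and in the first pivot $j$ displaces $l$. Lemma 1 gives $-d\le y^t\le0$ throughout, so for large $\Gamma$ no column of cost $\Gamma$ ever enters. At termination, $y_i^*=-(1-\varepsilon)d_i$ for $i\in J$, and $y_i^*=0$ for $i\notin J\cup\{g\}$. Since $a_{gj}=a_{gl}$,

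$$\bar c_l(y^*)-\bar c_j(y^*)=k_j-(1-\varepsilon)\,d^\top(A_j-A_l)_+<0.$$

Thus $\bar c_j(y^*)>0$, so $j$ is nonbasic at the end and $l$ has re-entered.

(iii) Let $U$ have entries $10$ on the first subdiagonal and zeros elsewhere. Put $W=I+2(U+U^2+\cdots)$ and $h_i=100^{i-1}$. Consider the Klee–Minty program [13] of maximizing $\sum_j10^{m-j}x_j$ subject to $Wx+s=h$ and $x,s\ge0$. From the slack basis, Dantzig's rule takes $2^m-1$ pivots [5, Chapter 4].

Multiplying the equations by $X=I-2U$ changes no tableau. The new system has matrix $[\,XW\ \ X\,]$, where $XW=I-2(U^2+U^3+\cdots)$, and right-hand side $Xh>0$. It has the form (1). Its envelope is a triangular Z-matrix with unit diagonal, hence Minkowski. □

### 2.2. LCPs with a hidden Z-matrix

The LCP $(q,M)$ asks for $0\le z\perp w=q+Mz\ge0$. Proposition 2 of [9] treats $M=YX^{-1}$, where $X,Y\in\mathbb R^{m\times m}$ are Z-matrices whose entrywise minimum $\min(X,Y)$ is Minkowski. That class is covered by the next result, with $d=\min(X,Y)^{-1}\mathbf 1$.

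**Corollary 1.** Let $X,Y$ be Z-matrices and let $d>0$ satisfy $Xd>0$, $Yd>0$ and $\min(X,Y)\,d\ge0$. Put $M=YX^{-1}$. Start with $\alpha=\emptyset$ and $z=0$. While $w\not\ge0$, add to $\alpha$ an index minimizing $w_i/(Yd)_i$, and recompute $z$ from $w_\alpha=0$ and $z_i=0$ for $i\notin\alpha$. Then $z$ stays nonnegative, and the LCP is solved in at most $m$ steps.

*Proof.* Take $A=[\,X^\top\ Y^\top\,]$, $c=(0,q)$ and $b=\mathbf 1$, and start from the basis $X^\top$. The reduced costs are $z=-Xy$ and $w=q-Yy=q+Mz$. The identity $(u-u')_+=u-\min(u,u')$ shows that $\eta\le1$ is equivalent to $\min(X,Y)d\ge0$. By Theorem 1(A), $z$ remains nonnegative, so the scaled rule is exactly the stated procedure. □

**Remark 1.** This two-column case can also be linked to the theory of Pang and Chandrasekaran [15]. Take $q=-Yd$ and any $\alpha$. The vector $v=-y$ satisfies $0\le B^\top v\le B^\top d$, so $0\le v\le d$. For $i\in\alpha$,

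$$z_i=(Yd)_i+[(X-Y)v]_i\ge[\min(X,Y)d]_i\ge0.$$

Hence $(M_{\alpha\alpha})^{-1}(Yd)_\alpha\ge0$ for all $\alpha$. This is the $n$-step property of the vector $Yd$.

## 3. Programs of Arbitrary Spread

When $\eta>1$, variables may re-enter. Some dependence on $\eta$ is also to be expected, since block pivoting can be exponential on MDPs with discount factor near one [11]. All logarithms below are natural.

### 3.1. The scaled rule

We show that the gap $\varphi_t\triangleq\mathbf 1^\top(y^t-y^*)$ decreases geometrically, and that it can only take values in a few narrow ranges. Sorting the values of basic variables into ranges is an idea of Post and Ye [16], for whom the ranges come from cycles of a deterministic MDP. Here they come from the spread.

**Lemma 3** (Geometric decrease). If $\eta>1$ and $t'=t+n-m+1$, then $\varphi_t>\big(1+\frac1{m\eta}\big)\varphi_{t'}$.

*Proof.* Suppose that $\eta\|y^t-y^{t'}\|_\infty\le\|y^{t'}-y^*\|_\infty$. For $t\le\tau<t'$, Lemma 1 then gives

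$$\eta\|y^\tau-y^{t'}\|_\infty\le\|y^{t'}-y^*\|_\infty\le\|y^\tau-y^*\|_\infty\le\omega_\tau .$$

This is (3), and Lemma 2 contradicts the choice of $t'$. Therefore

$$\varphi_t-\varphi_{t'}\ge\|y^t-y^{t'}\|_\infty>\frac{\|y^{t'}-y^*\|_\infty}{\eta}\ge\frac{\varphi_{t'}}{m\eta}.\qquad\square$$

**Lemma 4** (Clustering). Fix a row $s$. There are positive numbers $\nu_{s1},\dots,\nu_{sn}$ such that every feasible basis $B$ satisfies, for some $l$,

$$\frac{\nu_{sl}}m\le(B^{-1})_{ss}\le(1+\eta)\,\nu_{sl}.$$

Moreover, $0\le(B^{-1})_{si}\le(B^{-1})_{ss}$ for all $i$.

*Proof.* For a Z-matrix $F$ with positive column sums, define

$$\epsilon(F)=1/(F^{-1})_{ss},\qquad u(F)=\epsilon(F)F^{-1}e_s,\qquad h(F)=\epsilon(F)F^{-\top}e_s .$$

Both vectors are nonnegative, and their $s$-th entries equal one. If $h=h(F)$ attained its maximum at some $i\ne s$, we would have $0=F_{\bullet i}^\top h\ge h_i\,\mathbf 1^\top F_{\bullet i}>0$. Hence $h(F)\le\mathbf 1$, which proves the last assertion.

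Summing the equations $Fu(F)=\epsilon(F)e_s$ gives

$$\epsilon(F)=\sum_i(\mathbf 1^\top F_{\bullet i})\,u_i(F). \tag{4}$$

Let $F\le F'$ be two such matrices, and let $R$ be the set of indices other than $s$. Then $u_R(F)=(F_{RR})^{-1}(-F_{Rs})$. Both factors are nonnegative and nonincreasing in $F$, so $u(F')\le u(F)$. Furthermore, $\epsilon(F')-\epsilon(F)=h(F')^\top(F'-F)u(F)$, whence

$$0\le\epsilon(F')-\epsilon(F)\le\mathbf 1^\top(F'-F)\,u(F). \tag{5}$$

In each group $\mathcal G_g$ choose a column $o(g)$ with the least value of $k$. For $l\in\mathcal G_g$, let $\widetilde A_l$ be the entrywise maximum of $A_l$ and $A_{o(g)}$. By (2),

$$\mathbf 1^\top(\widetilde A_l-A_l)=\mathbf 1^\top(A_{o(g)}-A_l)_+\le\eta k_{o(g)}\le\eta k_l. \tag{6}$$

Let $D^l$ be the matrix $[A_{o(1)},\dots,A_{o(m)}]$ with its $g$-th column replaced by $\widetilde A_l$. Define $\nu_{sl}=1/\epsilon(D^l)$.

Given a basis $B=A_{\bullet\beta}$, put $D=[\widetilde A_{\beta_1},\dots,\widetilde A_{\beta_m}]$. All these matrices are Z-matrices with positive column sums. Since $B\le D$, relations (4)–(6) yield

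$$\epsilon(B)\le\epsilon(D)\le(1+\eta)\,\epsilon(B).$$

Also $D^{\beta_i}\le D$ for every $i$, and these two matrices have the same $i$-th column. Using (4), (5) and the monotonicity of $u$,

$$\max_i\epsilon(D^{\beta_i})\le\epsilon(D)\le\sum_i(\mathbf 1^\top\widetilde A_{\beta_i})\,u_i(D^{\beta_i})\le\sum_i\epsilon(D^{\beta_i})\le m\max_i\epsilon(D^{\beta_i}).$$

Take for $l$ an index $\beta_i$ attaining the maximum, and pass to reciprocals. □

**Theorem 2.** If $d$ is admissible and $\eta=\eta(A,d)>1$, then for all $b>0$ and all $c$ the scaled rule solves (1) in at most

$$n(n-m)(n-m+1)\Big[1+(1+m\eta)\log\big(m^3(1+\eta)\big)\Big]=O\big(mn^3\eta\log(m\eta)\big)$$

pivots.

*Proof.* Let $\Delta=\bar c(y^*)\ge0$. At most $n-m$ of its entries are positive. A nonoptimal basis $\beta$ has $y-y^*=B^{-\top}\Delta_\beta$, so its gap is

$$\varphi=\sum_s\Delta_{\beta_s}(B^{-1}\mathbf 1)_s>0.$$

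Choose $s$ to maximize $\Delta_{\beta_s}(B^{-1})_{ss}$, and put $j=\beta_s$. By the last assertion of Lemma 4, $\varphi$ lies between this maximum and $m^2$ times it. By the first assertion, for some $l$,

$$\frac{\Delta_j\nu_{sl}}m\le\varphi\le m^2(1+\eta)\,\Delta_j\nu_{sl}.$$

The index $j$ determines $s$, and $\Delta_j>0$. So all positive gaps lie in at most $n(n-m)$ intervals, each with endpoint ratio $m^3(1+\eta)$.

Record the gap at every nonterminal time divisible by $n-m+1$. By Lemma 3 and the inequality $\log(1+1/a)\ge1/(1+a)$, each interval contains at most $1+(1+m\eta)\log(m^3(1+\eta))$ recorded values. The bound follows. □

### 3.2. Block and cyclic pivoting

Two other classical rules admit much smaller bounds. Both use unscaled reduced costs.

- A round of **block pivoting** (Howard's policy iteration) acts on all groups at once. In each group it brings in a column of least reduced cost, if that cost is negative.
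- A round of **cyclic pivoting** does the same for $g=1,\dots,m$ in turn, updating the multipliers after each pivot. It consists of at most $m$ ordinary simplex pivots.

Neither rule uses $d$, so the next theorem holds with the most favorable admissible vector. Its proof follows the elimination scheme of [10, 18]. The difference is that the error need not contract at a uniform rate. Instead, each column is assigned its own rate and its own range of errors.

**Theorem 3.** Let $d$ be admissible and $\eta=\eta(A,d)$. For all $b>0$ and all $c$, block pivoting and cyclic pivoting each reach an optimal basis within $n-m$ rounds if $\eta<1$, and within

$$(n-m)\big(2+(1+\eta)\log\eta\big)$$

rounds if $\eta\ge1$.

*Proof.* Let $\beta^t$ and $y^t$ now refer to the end of round $t$, with $t=0$ for the start. Put $f^t=y^t-y^*$, $E_t=\|f^t\|_\infty$ and $\Delta=\bar c(y^*)$. By Lemma 1, $f^t$ is nonnegative and nonincreasing.

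Whenever $E_t>0$, choose $g$ with $f^t_g=E_t$ and call $j=\beta^t_g$ the *witness* at time $t$. The entries of $A_j$ outside row $g$ are nonpositive, so

$$\Delta_j=A_j^\top f^t\ge k_jE_t. \tag{7}$$

In particular $\Delta_j>0$, so at most $n-m$ columns can be witnesses. It remains to bound how often a given column is one.

Let $l=\beta^*_g$, and set $P=(A_j-A_l)_+$, $Q=(A_l-A_j)_+$ and $r=\mathbf 1^\top P$. These depend only on $j$. Suppose $t\ge1$. Under either rule, $j$ had the least reduced cost in $\mathcal G_g$ at some vector $y^*+f'$ with $f^t\le f'\le f^{t-1}$. Comparing $j$ with $l$, for which $\Delta_l=0$, gives

$$\Delta_j\le(A_j-A_l)^\top f'\le rE_{t-1}-Q^\top f^t .$$

The vector $A_j+Q=A_l+P$ is the entrywise maximum of $A_j$ and $A_l$. It is nonpositive outside row $g$, and its entries sum to $k_l+r$. Since $\Delta_j=A_j^\top f^t$, we obtain

$$\Delta_j\le rE_{t-1}\qquad\text{and}\qquad(k_l+r)E_t\le rE_{t-1}. \tag{8}$$

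Suppose that $j$ is the witness at times $t_1<\dots<t_N$, where $N\ge2$. Apply the first inequality of (8) at $t_N$, the second at $t_2,\dots,t_{N-1}$, and (7) at $t_1$. This gives $r>0$ and

$$\Delta_j\le rE_{t_{N-1}}\le r\Big(1+\frac{k_l}r\Big)^{2-N}E_{t_1}\le\frac r{k_j}\Big(1+\frac{k_l}r\Big)^{2-N}\Delta_j .$$

With $\zeta=r/k_j\le\eta$, it follows that $(1+k_l/r)^{N-2}\le\zeta$. This is impossible if $\zeta<1$, which settles the case $\eta<1$. If $\zeta=1$, it forces $N=2$.

Finally let $\zeta>1$, and put $a=1-1/\zeta\in(0,1-1/\eta]$. Applying (2) to the pair $(l,j)$ gives $r-k_j=\mathbf 1^\top Q-k_l\le(\eta-1)k_l$. Equivalently, $k_l/r\ge a/(\eta-1)$. Thus

$$N-2\le\frac{-\log(1-a)}{\log\big(1+a/(\eta-1)\big)}.$$

The numerator is convex in $a$, the denominator is concave, and both vanish at zero. The quotient is therefore nondecreasing. At $a=1-1/\eta$ it equals $\log\eta/\log(1+1/\eta)\le(1+\eta)\log\eta$. □

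## 4. Some Applications

We compute the spread for two classes of MDPs, taking $d=\mathbf 1$. Rows correspond to states and columns to actions.

### 4.1. Discounted problems

Here $A_j=e_g-\gamma p^j$, where $p^j$ is the transition law of action $j$ at state $g$. Every $k_j$ equals $1-\gamma$, so the scaled rule is Dantzig's rule itself. Let $\theta\le1$ be the largest total variation distance between the laws of two actions at the same state. Then

$$\eta=\frac{\gamma\theta}{1-\gamma}.$$

Theorems 1 and 3 give the following.

**Proposition 2.** If $\gamma(1+\theta)\le1$, and in particular if $\gamma\le1/2$, Dantzig's rule takes at most $n-m$ pivots. If $\theta=O(1-\gamma)$, policy iteration takes $O(n-m)$ rounds, uniformly in $\gamma$.

Since $1+\eta\le H$, Theorem 3 always recovers the order of Scherrer's bound for policy iteration.

The value $1/2$ is sharp for the absence of re-entries. Indeed, for $\gamma>1/2$, apply Proposition 1(ii) to the columns $e_1-\gamma e_2$, $e_1-\gamma e_3$, $e_2$, $e_3$. Multiplying all unit columns by $1-\gamma$ turns them into self-loop actions of a three-state MDP.

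### 4.2. Bounded control of an arbitrary process

Consider a continuous-time process that leaves state $g$ with an uncontrolled vector of jump rates $u^g\ge0$. Action $j\in\mathcal G_g$ adds jump rates $p^j\ge0$ with $\mathbf 1^\top p^j\le\Lambda$, and it sets a discount rate $\lambda_j\ge\lambda>0$. Both rate vectors vanish at $g$. The corresponding column is

$$A_j=(\lambda_j+\mathbf 1^\top u^g+\mathbf 1^\top p^j)\,e_g-u^g-p^j .$$

A state may also offer stopping at a terminal cost. We represent this by the column $\mu_ge_g$, where $\mu_g$ is the largest positive entry among the other columns of the group.

**Proposition 3.** This model has $\eta\le1+\Lambda/\lambda$, whatever the rates $u^g$. For fixed $\Lambda/\lambda$, the scaled rule is therefore strongly polynomial and policy iteration takes $O(n-m)$ rounds. For $\Lambda=0$, the scaled rule takes at most $n-m$ pivots.

*Proof.* We have $k_j=\lambda_j$, and $u^g$ cancels in $A_j-A_l$. Hence

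$$\mathbf 1^\top(A_j-A_l)_+\le(\lambda_j-\lambda_l+\mathbf 1^\top p^j-\mathbf 1^\top p^l)_++\mathbf 1^\top p^l\le\lambda_j+\Lambda .$$

For the stopping column, $(A_j-\mu_ge_g)_+=0$ and $\mathbf 1^\top(\mu_ge_g-A_j)_+=\mu_g-\lambda_j<\mu_g$. Now apply Theorems 1–3. □

The discount factor obtained by uniformization tends to one as the rates $u^g$ grow. This happens, for example, when the mesh of a discretized diffusion is refined. The bounds in terms of $H$ then deteriorate, whereas those of Proposition 3 do not involve these rates.

## 5. Conclusions

A Minkowski envelope is enough to make Dantzig's rule terminate in $n-m$ pivots, provided that the columns are scaled first. More generally, the number of pivots on a bounded Leontief program is controlled by the differences between substitutable columns, and what these columns have in common may be arbitrarily ill-conditioned. For $\eta>1$, Theorem 2 covers more problems than the fixed-discount bounds for Dantzig's rule, but its polynomial has higher degree. We do not know whether the scaled rule attains the $O(m(n-m)(1+\eta\log\eta))$ pivots that Theorem 3 gives for cyclic pivoting.
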